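# Implicit Bias of Mirror Flow in Wide Deep Networks: Dense Weights and Sparse Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether mirror maps that activate many neurons also favor classifiers built from many features. We study the max-margin problem associated with a mirror potential of degree $\alpha$, for ReLU networks of depth $L$ and large width. We prove that: (1) for $\alpha>2$, the problem converges to a group-sparse problem whose exponent across neurons is the Hölder conjugate of $\alpha$; (2) its worst-case penalty on a sum of subnetworks is an $\ell_r$ quasi-norm with $1/r=L-1-(L-2)/\alpha$, so that for $L\ge3$ a larger degree gives a stronger preference for few subnetworks; and (3) there are datasets in fixed dimension whose max-margin networks have arbitrarily large effective rank for $\alpha=2$, but are asymptotically of rank one for every $\alpha\neq2$. In deep networks, a dense mirror map can therefore select far fewer features than the Euclidean one.

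## 1 Introduction

Gradient flow on a homogeneous network is biased towards classifiers of large $\ell_2$-margin [7]. Jacobs and Montúfar [1] extended this theory to mirror flow. For their potentials of degree $\alpha$, the limiting directions are KKT directions of

$$\min_\theta\ \|\theta\|_\alpha\qquad\text{such that}\qquad y\,f(\theta,x)\ge1\ \text{ for all training pairs }(x,y).\tag{1}$$

With two layers, they rewrite the objective as $\sum_j|\tilde a_j|^{\alpha/2}$, where $\tilde a_j$ is the amplitude of neuron $j$. Accordingly, they call the case $\alpha=1$ sparse feature learning and the case of large $\alpha$ dense feature learning. The same rescaling argument, applied to parallel subnetworks of depth $L$, suggests the exponent $\alpha/L$, which again increases with $\alpha$.

However, a layer can be filled with copies of a single neuron. This leads to our question: *once copies are discounted, does a dense mirror map select more features than gradient flow?*

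We show that from depth three on it can select far fewer. The mechanism is as follows. Suppose that $k$ subnetworks run side by side, each using a fraction $1/k$ of the neurons. The hidden weight matrices are then block diagonal, and only a fraction $1/k$ of their entries is used. A norm of degree $\alpha>2$ penalizes this uneven use, and copying neurons cannot remove the penalty.

The main difficulty is that a network might compute the same classifier without a block structure. Linear signals, for example, can be mixed by a Hadamard matrix, whose entries all have the same magnitude. We construct datasets on which no such rewriting helps, at any width.

**Main contributions.**

- **Wide limit.** For $\alpha>2$, we identify the large-width limit of (1) as a problem with a conjugate group norm (Theorem 3.1).
- **Sparsity exponent.** We determine the exact exponent with which this limit penalizes sums of subnetworks (Theorem 4.1). For $L\geq3$ it decreases with $\alpha$.
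- **Comparison with gradient flow.** On every dataset, we bound the margin lost by a dense map in terms of the rank of a Euclidean solution. The bound has the optimal order (Theorem 4.2).
- **Reversal.** We give datasets on which the sparse and the dense maps all select one weak feature, whereas the Euclidean map selects many (Theorem 4.3).

**Related work.**

- **Mirror flow.** Margin characterizations are given in [14, 12] for linear models and in [1] for homogeneous networks. The sparse and dense regimes of [1] are defined by counting active neurons, and our results are consistent with that count. Liang, Jacobs and Montúfar [6] distinguish neurons from effective neurons for SGD.
- **Norms and width.** The closest work is by Neyshabur, Tomioka and Srebro [8]. They introduced the group norms used here, along with the neuron-copying and side-by-side constructions. They showed that entrywise norms of degree above two degenerate as the width grows. We divide out this divergence and analyze what remains. For weight decay, the two-layer cost is an $\ell_1$ cost [8, 13]. Ongie and Parhi [9] show that the depth-$L$ cost gives a $2/L$-seminorm, whose unit ball is nonconvex when $L>2$ and there are at least two inputs and two outputs. Our subject is degrees above two, with one output and only classification constraints.
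- **Rank and depth.** Low-rank bias at large depth is studied in [2, 15]. Our passage from nearly tight norm inequalities to rank one follows [15]. Norm separations between depths two and three appear in [10, 11]. Our lower bound on the cost is in the spirit of random restrictions for threshold circuits [3]. Letting a simple coordinate compete with a complex feature is an idea from [4]. We use standard facts on singular values from [5].

## 2 Preliminaries

**Neural network.** We consider

$$f(\theta,x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad x\in\mathbb R^d,$$

with $L\ge2$, $\sigma(t)=\max(t,0)$, scalar output and nonzero matrices $W_l$. Layers are numbered from the input. A network has width $N$ if every hidden layer has $N$ neurons. We call $W_2,\dots,W_{L-1}$ the *hidden matrices*. Their ranks measure the number of features in a way that is unaffected by copying neurons.

For a finite dataset $Z\subset\mathbb R^d\times\{\pm1\}$, let $q_{\min}(\theta)=\min_{(x,y)\in Z}yf(\theta,x)$. The letters $C$ and $c$ denote positive constants that depend only on $L$ and may change between occurrences.

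**Norms.** Let $1\le\alpha<\infty$ and $1/\alpha+1/\alpha'=1$. Put

$$\kappa=\max\{1-2/\alpha,\,0\},\qquad \beta=\min\{\alpha,\alpha'\},\qquad\text{so that}\qquad 1/\beta=1/\alpha+\kappa.$$

We write $\|W\|_\alpha$ for the entrywise norm, so $\|W\|_2$ is the Frobenius norm. The operator and nuclear norms are $\|W\|_{\rm op}$ and $\|W\|_*$. The group norm is

$$\|W\|_{\alpha,\beta}=\Big(\sum_v\|W(v,\cdot)\|_\alpha^\beta\Big)^{1/\beta}.$$

**Margin.** The horizon functions of the potentials in [1] are multiples of $\|\theta\|_\alpha$. The hyperbolic entropy has $\alpha=1$, and the smoothened homogeneous potentials have $\alpha\ge2$.

**Definition 2.1 (Normalized margin).** For networks of width $N$, set

$$P_\alpha(\theta)=N^{(L-1)\kappa}\prod_{l=1}^L\|W_l\|_\alpha,\qquad \gamma_\alpha(\theta)=\frac{q_{\min}(\theta)}{P_\alpha(\theta)},\qquad \Gamma_{\alpha,N}=\max_\theta\gamma_\alpha(\theta).$$

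By the AM–GM inequality, the global solutions of (1) are, up to scale, the maximizers of $\gamma_\alpha$ with equal layer norms. The power of $N$ does not affect the maximizers. Its role is to give the optimal value a finite limit.

## 3 Wide limit of the max-margin problem

For a network with arbitrary hidden widths, define the *group cost*

$$G_\alpha(\theta)=\prod_{l=1}^L\|W_l\|_{\alpha,\beta}.$$

For $\alpha\le2$ it equals $P_\alpha$. For $\alpha>2$ it is the cost that remains after neurons have been copied optimally.

**Theorem 3.1.** Let $\alpha\ge2$.

1. Every network of width $N$ satisfies $G_\alpha(\theta)\le P_\alpha(\theta)$.
2. If $\theta$ has hidden widths at most $n<N$, then some network $\theta'$ of width $N$ computes the same function and satisfies $P_\alpha(\theta')\le(1-n/N)^{-(L-1)}G_\alpha(\theta)$.

Consequently, on every dataset that a depth-$L$ network can separate,

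$$\Gamma_\alpha:=\lim_{N\to\infty}\Gamma_{\alpha,N}=\sup_\theta\frac{q_{\min}(\theta)}{\prod_l\|W_l\|_{\alpha,\alpha'}},$$

where the supremum is over all finite widths.

*Proof sketch.* Copy each neuron in proportion to the $\alpha'$-th power of its row norm. See Appendix A. ∎

The exponent across neurons is thus $\alpha'\le2$. For $L=2$, minimizing $G_\alpha$ over rescalings of the neurons gives $\sum_j|a_j|\,\|w_j\|_\alpha$, by Hölder's inequality. The exponent $\alpha/2$ of [1, Theorem 4.9] therefore becomes $1$ in the wide limit, for every $\alpha\ge2$.

**Remark 3.2 (Entropy and mutual information).** Fix a network in which every hidden neuron has equal incoming and outgoing Euclidean norms. The arrays $W_l(v,w)^2/\|W_l\|_2^2$ are then the laws of consecutive pairs in a Markov chain $J_0,\dots,J_L$ of neurons. With $\epsilon=|1/\alpha-1/2|$,

$$\log\frac{G_\alpha}{G_2}=O(\epsilon^2)+\epsilon\cdot\begin{cases}\sum_{l=1}^{L}H(J_{l-1},J_l),&\alpha<2,\\[3pt] \sum_{l=1}^{L-2}I(J_l;J_{l+1})-H(J_0\mid J_1),&\alpha>2.\end{cases}$$

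Indeed, at $\alpha=\beta=2$ the derivatives of $\log\|W_l\|_{\alpha,\beta}$ in $1/\alpha$ and $1/\beta$ are $H(J_{l-1}\mid J_l)$ and $H(J_l)$. The input term $H(J_0\mid J_1)$ is at most $\log d$. To first order, sparse maps penalize entropy, and dense maps penalize mutual information between hidden layers. Both quantities grow like $\log k$ when $k$ equally weighted subnetworks run in parallel.

**Sums of subnetworks.** Define the exponent $r=r(\alpha)\in[1/L,1]$ by

$$\frac1r=\frac1\alpha+\frac{L-1}{\beta}=\frac L\alpha+(L-1)\kappa.\tag{2}$$

The side-by-side construction of [8] gives the following bound.

**Lemma 3.3.** The sum of the networks $\theta_1,\dots,\theta_k$ is computed by a network $\theta$ with $G_\alpha(\theta)^r\le\sum_iG_\alpha(\theta_i)^r$.

*Proof.* See Appendix A. ∎

*Table 1: Layer norms at large width. A smaller $r$ allows a larger penalty on sums.*

| Mirror potential | Layer norm | $1/r(\alpha)$ |
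|---|---|---|
| Sparse, $\alpha<2$ | $\lVert W\rVert_{\alpha,\alpha}$ | $L/\alpha$ |
| Euclidean, $\alpha=2$ | $\lVert W\rVert_{2,2}$ | $L/2$ |
| Dense, $\alpha>2$ | $\lVert W\rVert_{\alpha,\alpha'}$ | $L-1-(L-2)/\alpha$ |

## 4 Feature selection at large width

**The sparsity exponent.** Lemma 3.3 describes one way to compute a sum. We now show that, on suitable data, no classifier is cheaper by more than a constant factor.

**Theorem 4.1.** Let $L\ge2$ and $k\ge1$. There are functions $F_0,\dots,F_k$ on $\mathbb R^d$, with $d<2^{L+1}$, each of which is computed by a network with $G_\alpha\le C$ for every $\alpha\ge2$. For every $b\in(0,1]^k$ with $\max_ib_i=1$, there is a dataset $Z(b)$ with the following properties.

1. Its size and the magnitudes of its coordinates are at most $(2k)^C$. Every $(x,y)\in Z(b)$ satisfies $F_0(x)+\sum_ib_iF_i(x)=y$.
2. For every $\alpha\ge1$ and every $N$, we have $\Gamma_{\alpha,N}\le2^L/\|b\|_{r(\alpha)}$.
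3. For every $\alpha\ge2$ and $N\ge Ck^{L+2}$, we have $\Gamma_{\alpha,N}\ge c/\|b\|_{r(\alpha)}$.

*Proof sketch.* The decision boundary contains parabolic arcs at several nested scales. A neuron whose zero set follows such an arc must receive curvature from the previous layer. The construction also ensures that each neuron can serve only one of the $k$ summands. Every classifier therefore contains $k$ disjoint subnetworks, and Hölder's inequality bounds their total cost. See Appendices B and C. ∎

Hence, for $\alpha\ge2$, the exponent in Lemma 3.3 cannot be increased, even at the price of a constant factor. The input dimension does not depend on $k$, so this effect comes from the hidden layers.

For $L\ge3$ and $\alpha>2$, we have $r(\alpha)=r(\alpha^*)$, where

$$\alpha^*=\frac{L\alpha}{(L-1)\alpha-(L-2)}\in(1,2),\qquad \alpha^*\to\alpha'\ \text{ as }L\to\infty.$$

By Lemma 3.3, the sparse map of degree $\alpha^*$ never penalizes a sum with an exponent below $r(\alpha^*)$. The dense map of degree $\alpha$ attains this exponent. For example, $\alpha=10$ and $L=16$ give $\alpha^*\approx1.18$.

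**Comparison with gradient flow.** The next result holds for all data.

**Theorem 4.2.** Let $\alpha\ge2$. Suppose that a network $\theta$ separates a dataset and has hidden matrices of rank at most $k$. Then

$$2^{-L}\,k^{-(L-2)(1/2-1/\alpha)}\,\gamma_2(\theta)\ \le\ \Gamma_\alpha\ \le\ d^{\,1/2-1/\alpha}\,\Gamma_2.$$

The exponent of $k$ is optimal for every $L$ and $\alpha$.

*Proof.* See Appendix D. ∎

Apart from a factor depending on the input dimension, a dense map thus never has a larger normalized margin than the Euclidean one. In the other direction, it can only lose substantially on solutions of high rank.

**From dense weights to a single feature.** We now offer the network a weak shortcut. For $k\ge2$, let $Z_k$ be the dataset $Z(1,\dots,1)$ with one additional coordinate

$$x_0=sy,\qquad s=k^{-L/2}/\log k.$$

Let $q^\circ_{\min}$ denote the value of $q_{\min}$ when $x_0$ is replaced by zero. The datasets $Z_k$ do not depend on $\alpha$.

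**Theorem 4.3.** Fix $L\ge3$ and $1\le\alpha<\infty$. Let $\theta_k$ be networks of widths $N_k\ge Ck^{L+2}$ with $\gamma_\alpha(\theta_k)\ge(1-o(1))\Gamma_{\alpha,N_k}$ on $Z_k$. The following hold as $k\to\infty$.

1. If $\alpha=2$, then $q^\circ_{\min}\ge(1-o(1))q_{\min}$. For large $k$, every hidden matrix satisfies $\|W_l-M\|_2\ge c\|W_l\|_2$ for all $M$ of rank at most $ck$.
2. If $\alpha\ne2$, then $q^\circ_{\min}\le o(1)\,q_{\min}$. Every layer satisfies $\|W_l\|_{\rm op}\ge(1-o(1))\|W_l\|_2$, and the column of $x_0$ carries a fraction $1-o(1)$ of $\|W_1\|_2^2$.
3. If $\alpha>2$, then in each hidden matrix all but a fraction $o(1)$ of the entries have magnitude $(1+o(1))\|W_l\|_2/N_k$.

*Proof sketch.* The shortcut gives margin $(1-o(1))s$, while the margin without it is at most $2^Lk^{-1/r(\alpha)}$. The shortcut therefore wins for every $\alpha\neq2$. For $\alpha=2$ it loses to the $k$ subnetworks, which force high rank. See Appendix E. ∎

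For $\alpha>2$, the solution is dense in the sense of [1], since almost all hidden weights have nearly the same magnitude. Yet each layer is close to rank one.

**Reaching these solutions.** For the potentials of [1], Theorem 4.5 of that paper states that the soft margin

$$\tilde\gamma_Q=\log(1/\mathcal L)\big/\big(\alpha Q(\nabla R(\theta))\big)^{L/\alpha}$$

is nondecreasing along mirror flow once the exponential loss satisfies $\mathcal L<1$. Here $Q$ is the convex conjugate of the potential $R$. When positive, the soft margin is at most $q_{\min}/\phi_\alpha^L$, where $\phi_\alpha$ is the horizon function. It tends to this value along separating rays.

Fix $\eta\in(0,1)$. The set on which $\tilde\gamma_Q>(1-\eta)\max(q_{\min}/\phi_\alpha^L)$ is therefore nonempty, open and invariant under the flow. By AM–GM, $\gamma_\alpha\ge(1-\eta)\Gamma_{\alpha,N}$ on this set. Taking $\eta=\eta_k\to0$, Theorem 4.3 describes mirror flow from an open set of initializations.

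## 5 Conclusion and future work

For wide networks, the degree of a mirror map controls the number of active neurons and the number of features in different ways. A degree above two spreads the weight over all neurons. From depth three on, it also raises the worst-case cost of parallel computation, and we determined by exactly what power.

Our statements about selected features concern global and near-global margin maximizers on constructed datasets. We do not prove that random initialization reaches these maximizers, and we report no experiments. It remains to understand how large the effect is on natural data and at moderate width.

## Appendix A. Proofs of Theorem 3.1 and Lemma 3.3

*Proof of Theorem 3.1.* For $l<L$, the matrix $W_l$ has $N$ rows, so $\|W_l\|_{\alpha,\alpha'}\le N^\kappa\|W_l\|_\alpha$. For $l=L$ the two norms agree. This proves part 1.

For part 2, give each neuron $v$ of hidden layer $l$ the multiplicity

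$$m_v=\lceil(N-n)\mu_v\rceil,\qquad \mu_v=\|W_l(v,\cdot)\|_\alpha^{\alpha'}\big/\|W_l\|_{\alpha,\alpha'}^{\alpha'}.$$

The multiplicities in a layer sum to at most $N$. Neurons with $m_v=0$ compute zero and are deleted. The inputs and the output have multiplicity one.

Connect each copy of $w$ to each copy of $v$ with weight $m_v^{-1/\alpha'}W_l(v,w)\,m_w^{-1/\alpha}$, and pad with zero neurons. The function is unchanged, because $m_w\cdot m_w^{-1/\alpha'}m_w^{-1/\alpha}=1$.

The row of a copy of a hidden neuron $v$ has $\ell_\alpha$ norm at most

$$m_v^{-1/\alpha'}\|W_l(v,\cdot)\|_\alpha\le(N-n)^{-1/\alpha'}\|W_l\|_{\alpha,\alpha'}.$$

Since $\kappa+1/\alpha=1/\alpha'$, we obtain $N^\kappa\|W_l'\|_\alpha\le(1-n/N)^{-1/\alpha'}\|W_l\|_{\alpha,\alpha'}$ for $l<L$. Also $\|W_L'\|_\alpha\le\|W_L\|_\alpha$. Multiplying these bounds proves part 2.

Part 1 bounds every $\Gamma_{\alpha,N}$ above by the stated supremum. Part 2 bounds $\liminf_N\Gamma_{\alpha,N}$ below by it. ∎

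*Proof of Lemma 3.3.* Put $t_i=G_\alpha(\theta_i)^r$. By (2), we can rescale the layers of $\theta_i$, without changing its function, so that the first $L-1$ have group norm $t_i^{1/\beta}$ and the last has norm $t_i^{1/\alpha}$.

Stack the first layers, place the hidden matrices block diagonally, and concatenate the output rows. With $t=\sum_it_i$, the first $L-1$ layers now have norm $t^{1/\beta}$ and the last has norm $t^{1/\alpha}$. The product is $t^{1/r}$. ∎

## Appendix B. Oscillation bounds

Let $\mathcal N_0$ be the affine functions on a Euclidean space, and let $\pi(g)$ be the $\ell_1$ norm of the linear part of $g$. Let $\mathcal N_l$ consist of the finite expressions $g=\sum_va_v\sigma(g_v)$ with $g_v\in\mathcal N_{l-1}$, and put $\pi(g)=\sum_v|a_v|\pi(g_v)$. This is the path norm of the expression. It is a Lipschitz constant of $g$ for the sup norm.

Write $B(z,\rho)$ for the closed cube with center $z$ and sup-norm radius $\rho$. For a direction $e$ with $0<\|e\|_\infty\le1$, define

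$$I_e(g;B)=\Big\{\frac{g(x+te)-g(x)}t:\ x,\,x+te\in B,\ t\ne0\Big\},\qquad \operatorname{osc}_e(g;B)=\operatorname{diam}I_e(g;B).$$

The oscillation is a seminorm in $g$ and is monotone in $B$. Elements of $I_e(g;B)$ have magnitude at most $\pi(g)$.

For cubes $B'\subset B$ and any $a\in I_e(g;B)$,

$$\operatorname{osc}_e(\sigma(g);B')\le\operatorname{osc}_e(g;B)+|a|\cdot\mathbf 1\{g\text{ has a zero in }B'\}.\tag{3}$$

Indeed, if $g$ has no zero in $B'$, then $\sigma(g)$ equals $g$ or $0$ throughout $B'$. In all cases, the difference quotients of $\sigma(g)$ lie in the convex hull of $I_e(g;B)\cup\{0\}$.

Fix an integer $m\ge2$ and write $[m]=\{1,\dots,m\}$.

**Lemma B.1 (Parabola).** Let $g\in\mathcal N_l$ and $B=B(z,\rho)$, and let $u,e$ be directions. For $n\in[m]$, put

$$z_n=z+\frac\rho4\Big(\frac nm\,u-\frac{n^2}{m^2}\,e\Big),\qquad B_n=B\Big(z_n,\frac\rho{4m^2}\Big)\subset B.$$

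Let $E$ be the set of $n$ for which $g$ has a zero in $B_n$. Then, for every $a\in I_e(g;B)$,

$$|a|\,\frac{|E|}m\le\operatorname{osc}_u(g;B)+2\operatorname{osc}_e(g;B)+\frac{4\pi(g)}m.\tag{4}$$

Consequently,

$$\frac1m\sum_{n=1}^m\operatorname{osc}_e(\sigma(g);B_n)\le\operatorname{osc}_u(g;B)+3\operatorname{osc}_e(g;B)+\frac{4\pi(g)}m.\tag{5}$$

*Proof.* If $|E|\le2$, then (4) follows from $|a|\le\pi(g)$. Assume $|E|\ge3$.

For $n\in E$ we have $|g(z_n)|\le\pi(g)\rho/(4m^2)$. Given $n<n'$ in $E$, move from $z_n$ to $z_{n'}$ first along $u$ and then along $e$. This path stays in $B$, so

$$g(z_{n'})-g(z_n)=\frac{\rho(n'-n)}{4m}\Big(a_u-a_e\frac{n+n'}m\Big)$$

for some $a_u\in I_u(g;B)$ and $a_e\in I_e(g;B)$. Hence

$$\Big|a_u-a\,\frac{n+n'}m\Big|\le\frac{2\pi(g)}m+2\operatorname{osc}_e(g;B).$$

Apply this to the two smallest and to the two largest elements of $E$. The two values of $n+n'$ differ by at least $2(|E|-2)$. Subtracting gives

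$$\frac{2|a|(|E|-2)}m\le\operatorname{osc}_u(g;B)+4\operatorname{osc}_e(g;B)+\frac{4\pi(g)}m.$$

Together with $|a|\le\pi(g)$, this implies (4). Combining (3) and (4) gives (5). ∎

We next iterate this lemma. Define

$$\psi_\rho(t)=\frac1m\sigma(t)+\frac2m\sum_{n=1}^{m-1}\sigma\Big(t-\frac{\rho n}{4m}\Big).$$

This function vanishes for $t\le0$, and its coefficients sum to less than $2$. It satisfies $\psi_\rho\big(\tfrac{\rho n}{4m}\big)=\tfrac{\rho n^2}{4m^2}$ for $n\in[m]$.

Put $\rho_j=(4m^2)^{-j}$. Define functions $\chi_j:\mathbb R^{2^j}\to\mathbb R$ and random points $Y_j\in\mathbb R^{2^j}$ by $\chi_0(x)=x$, $Y_0=0$ and

$$\chi_{j+1}(x,x')=\chi_j(x)+\psi_{\rho_j}(\chi_j(x')),\qquad Y_{j+1}=(Y_j,Y_j')+\frac{\rho_j}4\Big(\frac nm\,u-\frac{n^2}{m^2}\,e\Big).$$

Here $e$ and $u$ are the first coordinate vectors of $x$ and $x'$, respectively. The point $Y_j'$ is an independent copy of $Y_j$, and $n$ is independent and uniform on $[m]$. By induction,

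$$\chi_j(Y_j)=0,\qquad \chi_j(x+te)=\chi_j(x)+t.$$

We call $e$ the *leading direction* of $\chi_j$.

**Lemma B.2.** Let $g\in\mathcal N_l$ with $l\le j$ be a function of the $2^j$ variables of $\chi_j$ and of further variables. For every fixed value $w$ of the further variables,

$$\mathbb E\,\operatorname{osc}_e\big(g;B((Y_j,w),\rho_j)\big)\le8^j\pi(g)/m.$$

*Proof.* For $l=0$ the oscillation is zero, which covers $j=0$. We induct on $j$. By subadditivity, it suffices to treat $\sigma(g_v)$ with $g_v\in\mathcal N_{l-1}$.

Condition on $(Y_{j-1},Y_{j-1}')$, and apply (5) with $z=(Y_{j-1},Y_{j-1}',w)$ and $\rho=\rho_{j-1}$. Each of the two oscillations on the right is bounded in expectation by the induction hypothesis, with the other copy counted among the further variables. The resulting constant is $4\cdot8^{j-1}+4\le8^j$. ∎

## Appendix C. Proof of Theorem 4.1

Set $m=\lceil C_0k^{L+1}\rceil$, where $C_0\ge2$ depends only on $L$ and is fixed in Lemma C.2. Put $\delta_l=\rho_{L-1+l}$ for $0\le l\le L$.

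### C.1 The functions and the dataset

We work in $\mathbb R^D$, with $D=3\cdot2^{L-1}-2$, split into $L$ blocks.

- For $l<L$, block $l$ carries two copies of $\chi_{l-1}$ on separate variables. Their values form $U_l(x)\in\mathbb R^2$, and their leading directions are $e_l$ and $e_l'$.
- Block $L$ carries one copy of $\chi_{L-1}$, with value $U_L(x)$ and leading direction $\tau$.

Let $Y\in\mathbb R^D$ consist of independent copies of the corresponding random points. Then $U_l(Y)=0$ for all $l$. Put $B_*=B(Y,\delta_0)$.

For $i\in[k]$ and $w\in\mathbb R^2$, let

$$\ell_i(w)=w_1+\frac ik\,w_2-\frac{\delta_0i^2}{4k^2}.$$

Define

$$h_{1,i}=\ell_i(U_1),\qquad h_{l+1,i}=\ell_i(U_{l+1})+\psi_{\delta_l}(h_{l,i})\quad(1\le l\le L-2),$$

and

$$F_0=U_L,\qquad F_i=\psi_{\delta_{L-1}}(h_{L-1,i}),\qquad F=F_0+\sum_{i=1}^kb_iF_i.$$

The function $h_{l,i}$ depends only on blocks $1,\dots,l$, and $h_{l,i}(x+te_l)=h_{l,i}(x)+t$.

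For $n\in[m]$, let $w(i,n)$ be the point of the line $\ell_i=0$ with $w_2=\frac{\delta_0}{2k}\big(i+\frac n{4m}\big)$. Its sup norm is at most $5\delta_0/8$. For $j\ne i$,

$$\ell_j(w(i,n))=\frac{\delta_0}{4k^2}(j-i)\Big(\frac n{2m}-(j-i)\Big)\le-\frac{\delta_0}{8k^2}.\tag{6}$$

Draw $n_1,\dots,n_{L-1}$ and $n_1',\dots,n_{L-1}'$ uniformly from $[m]$, independently of each other and of $Y$. For a given $i$, write $e_L=b_i\tau$ and set

$$X_{1,i}=Y+\sum_{l<L}\big(w_1(i,n_l)\,e_l+w_2(i,n_l)\,e_l'\big),$$

$$X_{l+1,i}=X_{l,i}+\frac{\delta_l}4\Big(\frac{n_l'}m\,e_l-\frac{(n_l')^2}{m^2}\,e_{l+1}\Big)\qquad(1\le l<L).$$

The cubes $B_{l,i}=B(X_{l,i},\delta_l)$ satisfy $B_*\supset B_{1,i}\supset\dots\supset B_{L,i}$. Each passage from $B_{l,i}$ to $B_{l+1,i}$ has the form in Lemma B.1.

By induction, $h_{l,i}(X_{l,i})=0$ for $l<L$, and $F_0+b_iF_i$ vanishes at $X_{L,i}$. The displacement from $X_{1,i}$ to $X_{L,i}$ is along $e_1,\dots,e_L$, and its sup norm is at most $\delta_1<\delta_0/(8k^2)$. By (6), all $h_{l,j}$ with $j\ne i$ are therefore negative at $X_{L,i}$. Thus $F_j(X_{L,i})=0$ for $j\in[k]\setminus\{i\}$, and

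$$F(X_{L,i}\pm\delta_L\tau)=\pm\delta_L.$$

Append a coordinate equal to $1$ to supply the biases, and extend $F_0,\dots,F_k$ to $\mathbb R^{D+1}$ as the bias-free networks described in C.2. Define

$$Z(b)=\big\{\big(\delta_L^{-1}(X_{L,i}+y\delta_L\tau,\ 1),\ y\big)\big\},$$

where $i\in[k]$, $y=\pm1$ and the random choices range over all their outcomes. There are at most $C$ random integers, so $|Z(b)|\le2km^C$. The coordinates are at most $Cm^C$. Part 1 now follows from positive homogeneity in the input.

### C.2 Lower bound on the margin

Let $\alpha\ge2$. Each $F_i$ is computed by a layered network with $L-1$ hidden layers, at most $C$ units and weights bounded by $C$, whose activations are $\sigma$ or $\psi_\rho$ with $\rho\le1$. Signals are carried forward using $t=\sigma(t)-\sigma(-t)$, and the constant is carried using $1=\sigma(1)$.

Expand each $\psi_\rho$ into its $m$ ReLU neurons. Let $\omega_v$ be the coefficient of neuron $v$ in this expansion, with $\omega_v=1$ for all other neurons and for the inputs and output. In each layer, $\sum_v\omega_v\le C$.

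Place the factor $\omega_v^{1/\alpha'}$ on the incoming weights of $v$ and the factor $\omega_v^{1/\alpha}$ on its outgoing weights. Then

$$|W_l(v,w)|\le C\omega_v^{1/\alpha'}\omega_w^{1/\alpha},$$

so $G_\alpha\le C$. The width is at most $Cm$. The hidden matrices have rank at most $C$, since each row is a combination of the input to one original unit and the constant.

By Lemma 3.3 and $\|b\|_r\ge1$, the function $F$ is computed with $G_\alpha\le C\|b\|_r$. This network has width at most $Ckm$ and hidden ranks at most $Ck$. Theorem 3.1, with $N$ at least twice this width, gives part 3.

### C.3 Key lemmas

Let $\theta$ be any network of width $N$. Setting its last input to $1$ gives a function $f\in\mathcal N_{L-1}$ on $\mathbb R^D$.

Suppose that, in each hidden layer $l$, we are given disjoint sets of neurons $A_{l,1},\dots,A_{l,k}$. Identify $e_1$ with its input coordinate, and define

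$$S_i=\sum_{v_1\in A_{1,i},\,\dots,\,v_{L-1}\in A_{L-1,i}}|W_L(v_{L-1})|\cdots|W_2(v_2,v_1)|\,|W_1(v_1,e_1)|.$$

Let $W_{l,i}$ be the submatrix of $W_l$ that appears in $S_i$, and put $p_{l,i}=\|W_{l,i}\|_\alpha^\alpha/\|W_l\|_\alpha^\alpha$. By disjointness, $\sum_ip_{l,i}\le1$.

**Lemma C.1.** For every $\alpha\ge1$,

$$S_i\le P_\alpha(\theta)\prod_{l=1}^Lp_{l,i}^{1/\alpha}\prod_{l=1}^{L-1}\Big(\frac{|A_{l,i}|}N\Big)^\kappa.\tag{7}$$

Moreover, $\sum_iS_i^r\le P_\alpha(\theta)^r$ and $\pi(f)\le D\,P_\alpha(\theta)$.

*Proof.* If a matrix $M$ has $n$ columns, then

$$\|Mx\|_\alpha\le\|M\|_\alpha\|x\|_{\alpha'}\le n^\kappa\|M\|_\alpha\|x\|_\alpha.$$

Applying this successively to the entrywise absolute values of the $W_{l,i}$ proves (7).

By (2), the exponents in (7) sum to $1/r$. The weighted AM–GM inequality gives

$$\Big(\frac{S_i}{P_\alpha}\Big)^r\le\frac r\alpha\sum_{l\le L}p_{l,i}+r\kappa\sum_{l<L}\frac{|A_{l,i}|}N.$$

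The sum of the right side over $i$ is at most $1$.

Finally, the argument for (7) also applies to full layers and any input coordinate. Summing over the $D$ coordinates bounds $\pi(f)$. ∎

**Lemma C.2 (Disjoint subnetworks).** If $q_{\min}(\theta)>0$ on $Z(b)$, then there are disjoint sets $A_{l,i}$ such that, for all $i\in[k]$ and $\alpha\ge1$,

$$b_i\,q_{\min}(\theta)\le S_i+k^{-L}P_\alpha(\theta).$$

*Proof.* **Choosing $Y$.** Let $g_v\in\mathcal N_{l-1}$ be the preactivation of a neuron $v$ in hidden layer $l$. Put

$$\varepsilon_v=\operatorname{osc}_{e_l}(g_v;B_*)+\operatorname{osc}_{e_l'}(g_v;B_*)+\frac{\pi(g_v)}m,\qquad \varepsilon_f=\operatorname{osc}_\tau(f;B_*)+\frac{\pi(f)}m.$$

Let $t_v$ be the sum, over all paths from $v$ to the output, of the product of the absolute weights. In each hidden layer, $\sum_vt_v\pi(g_v)=\pi(f)$.

Since $\delta_0=\rho_{L-1}$, Lemma B.2 applies to each of these oscillations. It shows that

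$$\mathcal E=\varepsilon_f+\sum_{v\text{ hidden}}t_v\varepsilon_v$$

has expectation at most $C\pi(f)/m$, with $C$ independent of $C_0$. Fix an outcome of $Y$ for which $\mathcal E\le C\pi(f)/m$. From now on, expectations are over the $n_l$ and $n_l'$. For $v$ in layer $l$, define

$$o_i(v)=\mathbb E\,\operatorname{osc}_{e_l}(\sigma(g_v);B_{l,i}).$$

**Each neuron serves at most one summand.** Choose $a\in I_{e_l}(g_v;B_*)$ and $a'\in I_{e_l'}(g_v;B_*)$. At most one $i\in[k]$ satisfies $|a'-ai/k|<|a|/(2k)$. If such an $i$ exists, put $v$ in $A_{l,i}$. These sets are disjoint. We claim that

$$o_i(v)\le10k\,\varepsilon_v\qquad\text{for }v\notin A_{l,i}.\tag{8}$$

If $|a|\le4k\varepsilon_v$, this follows from (3). Suppose that $|a|>4k\varepsilon_v$.

The vectors $e_l,e_l'$ are coordinate vectors and $B_*$ is a cube. Hence every difference quotient of $g_v$ in $B_*$ along $e_l'-(i/k)e_l$ is within $\varepsilon_v$ of $a'-ai/k$. Its magnitude is therefore at least $|a|/(4k)$.

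If $g_v$ has a zero in $B_{l,i}\subset B_{1,i}$, then

$$|g_v(X_{1,i})|\le\pi(g_v)\delta_1.$$

Fix all $n_j$ with $j\ne l$. Increasing $n_l$ by one moves $X_{1,i}$ by $\frac{\delta_0}{8km}\big(e_l'-(i/k)e_l\big)$. Two values of $n_l$ that satisfy the displayed inequality thus differ by at most $16k^2\pi(g_v)/(m|a|)$. Since $m\ge2k$,

$$|a|\,\mathbb P(g_v\text{ has a zero in }B_{l,i})\le\frac{|a|}m+\frac{16k^2\pi(g_v)}{m^2}\le9k\,\varepsilon_v.$$

With (3), this proves (8).

**Curvature comes from the previous layer.** Let $v$ lie in hidden layer $l\ge2$. Apply (5) in $B_{l-1,i}$ with $u=e_{l-1}$ and $e=e_l$. Taking expectations and using subadditivity gives

$$o_i(v)\le\sum_w|W_l(v,w)|\,o_i(w)+4\varepsilon_v.\tag{9}$$

In the first layer $g_v$ is affine, so (3) gives

$$o_i(v)\le|W_1(v,e_1)|.\tag{10}$$

**The labels force curvature at the output.** For every outcome of the random choices,

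$$\pm f(X_{L,i}\pm\delta_L\tau)\ge\delta_L\,q_{\min}.$$

Hence $f$ has a zero in every possible cube $B_{L,i}$. It also has a difference quotient of at least $b_iq_{\min}$ there, in the direction $b_i\tau$. Apply (4) in $B_{L-1,i}$ with $u=e_{L-1}$, $e=b_i\tau$ and $|E|=m$. Taking expectations and using $b_i\le1$, we obtain

$$b_i\,q_{\min}\le\sum_w|W_L(w)|\,o_i(w)+4\varepsilon_f.\tag{11}$$

**Conclusion.** Expand (11) towards the input. Use (9) or (10) at neurons in $A_{l,i}$, and stop with (8) at all other neurons. The paths that stay inside the sets $A_{l,i}$ contribute $S_i$. Each error $\varepsilon_v$ has total coefficient at most $10k\,t_v$. Therefore

$$b_i\,q_{\min}\le S_i+10k\,\mathcal E\le S_i+Ck\,\pi(f)/m.$$

By Lemma C.1, $\pi(f)\le DP_\alpha(\theta)$. A sufficiently large $C_0$ makes the last term at most $k^{-L}P_\alpha(\theta)$. ∎

### C.4 Upper bound on the margin

Normalize $P_\alpha(\theta)=1$ and assume $q_{\min}>0$. Since $1/L\le r\le1$, Lemmas C.1 and C.2 give

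$$q_{\min}^r\sum_ib_i^r\le\sum_iS_i^r+k^{1-Lr}\le2.$$

Thus $q_{\min}\le2^L/\|b\|_r$. This is part 2, and completes the proof of Theorem 4.1. ∎

## Appendix D. Proof of Theorem 4.2

**Upper bound.** At width $N$, comparing entrywise norms gives

$$\|W_1\|_2\le(Nd)^{\kappa/2}\|W_1\|_\alpha,\qquad \|W_l\|_2\le N^\kappa\|W_l\|_\alpha\ \ (1<l<L),\qquad \|W_L\|_2\le N^{\kappa/2}\|W_L\|_\alpha.$$

Hence $P_2\le d^{\kappa/2}P_\alpha$, and so $\Gamma_\alpha\le d^{\kappa/2}\Gamma_2$.

**Lower bound.** Normalize $\|W_l\|_2=1$ for all $l$. For a hidden matrix, the singular value decomposition and the Cauchy–Schwarz inequality give probability vectors $\mu'$ and $\mu''$ on its rows and columns with

$$|W_l(v,w)|\le\|W_l\|_*\sqrt{\mu_v'\mu_w''}\le\sqrt{k\,\mu_v'\mu_w''}.$$

To $W_1$ we associate its squared row norms, and to $W_L$ its squared entries. Each hidden layer now carries two probability vectors, one from each adjacent matrix. Let $\mu$ be their average. Then

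$$\|W_1(v,\cdot)\|_2\le\sqrt{2\mu_v},\qquad |W_l(v,w)|\le2\sqrt{k\mu_v\mu_w},\qquad |W_L(w)|\le\sqrt{2\mu_w}.$$

Delete the neurons with $\mu_v=0$. Multiply the incoming weights of $v$ by $\mu_v^{\kappa/2}$ and its outgoing weights by $\mu_v^{-\kappa/2}$. This preserves the function.

The rows of the new first layer have $\ell_\alpha$ norm at most $\sqrt2\,\mu_v^{1/\alpha'}$. The new output weights have magnitude at most $\sqrt2\,\mu_w^{1/\alpha}$. Both layers therefore have group norm at most $\sqrt2$.

For a hidden matrix,

$$|W_l'(v,w)|^\alpha\le(2\sqrt k\,\mu_v)^{\alpha-2}\,W_l(v,w)^2.$$

Its row $v$ thus has norm at most $(2\sqrt k\,\mu_v)^\kappa\nu_v^{1/\alpha}$, where $\nu_v=\|W_l(v,\cdot)\|_2^2$. Since $(\kappa+1/\alpha)\alpha'=1$, Hölder's inequality gives $\|W_l'\|_{\alpha,\alpha'}\le(2\sqrt k)^\kappa$.

Altogether $G_\alpha(\theta')\le2^Lk^{(L-2)\kappa/2}$, and Theorem 3.1 gives the lower bound.

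**Optimality.** On $Z(1,\dots,1)$, Appendix C.2 provides a network with hidden ranks at most $Ck$ and $\gamma_2\ge ck^{-L/2}$. Theorem 4.1 gives $\Gamma_\alpha\le2^Lk^{-1/r(\alpha)}$. Since $1/r(\alpha)-L/2=(L-2)\kappa/2$, the exponent cannot be improved. ∎

## Appendix E. Proof of Theorem 4.3

Write $N=N_k$ and normalize $P_\alpha(\theta_k)=1$. Let $w_0$ be the column of $W_1$ that belongs to $x_0$. The network is Lipschitz in $x_0$ with constant

$$\Lambda=\|w_0\|_2\prod_{l\ge2}\|W_l\|_{\rm op}.$$

For every $\alpha\ge1$,

$$\begin{aligned}\|w_0\|_2&\le N^{\kappa/2}\|w_0\|_\alpha\le N^{\kappa/2}\|W_1\|_\alpha,\\ \|W_l\|_{\rm op}&\le\|W_l\|_2\le N^\kappa\|W_l\|_\alpha\qquad(1<l<L),\\ \|W_L\|_{\rm op}&=\|W_L\|_2\le N^{\kappa/2}\|W_L\|_\alpha.\end{aligned}\tag{12}$$

The right sides multiply to $1$, so $\Lambda\le1$. Deleting $w_0$ gives a network on $Z(1,\dots,1)$ with $P_\alpha\le1$. The Lipschitz bound and Theorem 4.1 give

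$$q_{\min}-s\Lambda\le q^\circ_{\min}\le2^Lk^{-1/r(\alpha)}.\tag{13}$$

**The case $\alpha=2$.** A network may ignore $x_0$, so Theorem 4.1 gives $q_{\min}\ge ck^{-L/2}$. Since $s=o(k^{-L/2})$, (13) yields $q^\circ_{\min}\ge(1-o(1))q_{\min}$.

Apply Lemma C.2 to the network without $w_0$. For large $k$, it gives $S_i\ge ck^{-L/2}$ for all $i$. By (7), $\prod_lp_{l,i}\ge ck^{-L}$.

Since $\sum_ip_{l,i}\le1$, at least $k/2$ indices $i$ satisfy $p_{l,i}\le2L/k$ for all $l$. For these indices, $p_{l,i}\ge c/k$ for all $l$. Hence every hidden matrix satisfies

$$\sum_i\|W_{l,i}\|_2\ge c_1\sqrt k\,\|W_l\|_2,$$

with $c_1>0$ depending only on $L$.

Let $M$ be a truncated singular value decomposition of $W_l$ of rank at most $j$. It is a best approximation of that rank, and $\|M\|_*\le\sqrt j\,\|W_l\|_2$. The blocks indexed by $i$ have disjoint rows and disjoint columns. By the pinching inequality, the nuclear norms of the corresponding blocks of $M$ sum to at most $\|M\|_*$. Applying the Cauchy–Schwarz inequality to the blocks of $W_l-M$, we get

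$$c_1\sqrt k\,\|W_l\|_2\le\sqrt j\,\|W_l\|_2+\sqrt k\,\|W_l-M\|_2.$$

For $j\le c_1^2k/4$, this gives $\|W_l-M\|_2\ge(c_1/2)\|W_l\|_2$, which proves part 1.

**The case $\alpha\ne2$.** We first build a network that uses the shortcut. On the data, the constant coordinate equals $H=1/\delta_L\ge1$. Put $\eta=(s/H)^{1/L}$, and use two neurons per hidden layer.

- The first path computes $\sigma(x_0+\eta^LH)=x_0+s$ and carries it to the output with unit weights.
- The second path carries the constant coordinate with $L$ weights of magnitude $\eta$, the last one negative. It contributes $-s$.

This network outputs $x_0$ on the data and has $G_\alpha\le(1+2\eta)^L=1+o(1)$. Use Theorem 3.1 if $\alpha>2$, and pad with zero neurons if $\alpha<2$. In both cases $\Gamma_{\alpha,N}\ge(1-o(1))s$, and therefore $q_{\min}\ge(1-o(1))s$.

Since $L\ge3$ and $\alpha\ne2$, we have $1/r(\alpha)>L/2$, so $k^{-1/r(\alpha)}=o(s)$. By (13),

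$$q^\circ_{\min}\le o(1)\,q_{\min}\qquad\text{and}\qquad\Lambda\ge1-o(1).$$

Every inequality in (12) is therefore tight up to a factor $1-o(1)$. This gives $\|W_l\|_{\rm op}\ge(1-o(1))\|W_l\|_2$ for $l\ge2$.

It also gives $\|w_0\|_\alpha\ge(1-o(1))\|W_1\|_\alpha$. Every other column $w$ of $W_1$ then satisfies

$$\|w\|_2\le N^{\kappa/2}\|w\|_\alpha=o(1)\,N^{\kappa/2}\|W_1\|_\alpha=o(\|w_0\|_2).$$

There are at most $C$ columns, so $\|W_1\|_{\rm op}\ge\|w_0\|_2\ge(1-o(1))\|W_1\|_2$. This proves part 2.

**The case $\alpha>2$.** Let $\xi=N^2W_l(v,w)^2/\|W_l\|_2^2$, where $(v,w)$ is a uniformly random entry of a hidden matrix. Then $\mathbb E\xi=1$. Tightness in (12) gives $\mathbb E\xi^{\alpha/2}=1+o(1)$, so

$$\mathbb E\big[\xi^{\alpha/2}-1-\tfrac\alpha2(\xi-1)\big]=o(1).$$

By strict convexity, the integrand is nonnegative and is bounded away from zero outside any neighborhood of $1$. Hence $\xi\to1$ in probability, which is part 3. ∎
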